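# Local Minimax Risk for Optimal Policy Values under Non-Uniqueness on General State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several policies of a Markov decision process are optimal, the optimal value may have no efficient influence function. Wei (2025) characterized this failure for finite state spaces. That characterization does not say how accurately the value can then be estimated.

We determine the local asymptotic minimax risk, up to constant factors, on any Borel state space with bounded transition densities. Its square root has order $\sigma+\sum_j\sqrt{m_j/\log(ej)}$. Here $\sigma^2$ is the largest efficiency bound of an optimal policy, and $m_1\ge m_2\ge\cdots$ are the noise-weighted masses of the tied states. The risk is infinite exactly when this series diverges or the noisy ties have a non-atomic part. On finite state spaces, one data-driven estimator attains this order at every law.

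We also extend the differentiability criterion to general spaces and arbitrary policy classes, and we derive the sharp efficiency bound under stationarity, which Wei left open.

*Keywords:* Local asymptotic minimax risk; non-regular estimation; off-policy evaluation; optimal policy.

## 1 Introduction

Off-policy evaluation uses data collected under one policy to assess others. The best attainable value is a natural target, but it is a maximum and need not be differentiable at ties. Ties arise whenever an intervention has no effect in some states.

For a single decision, Luedtke and van der Laan (2016) found when the optimal value is pathwise differentiable. Wei (2025, Theorems 3.1 and 3.3, Corollary 3.2) treated finite discounted Markov decision processes (MDPs) in an auxiliary transition-sampling experiment. There an efficient influence function (EIF) exists exactly when all optimal policies share a gradient. A later revision of that paper proves this criterion for episodes, still on finite spaces. Wei also derived an episode-level efficiency bound in a model with a free initial law. The sharp bound under the stationarity assumed for the data was left open (Remark 5.10).

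Without differentiability, no regular estimator exists (Hirano and Porter, 2012). Asymptotic normality at a fixed law remains possible through sequential evaluation or smoothing (Shi et al., 2022; Wei, 2025; Whitehouse et al., 2025; Lu et al., 2026). The usual replacement for the efficiency bound is the local asymptotic minimax risk. Song (2014) studied this risk for maxima and related maps of a finite-dimensional regular parameter, and Takatsu and Kuchibhotla (2024) gave general lower bounds. To our knowledge, no earlier result gives its order for the optimal value at arbitrary ties, or decides when it is finite.

We make three contributions.

- First, we prove the differentiability criterion for Borel state and action spaces and any policy class, under bounded coverage (Theorem 3.1). We also give the sharp stationary efficiency bound (Theorem 3.2). Its ratio to Wei's bound can be arbitrarily small.

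- Second, we bound the local minimax risk from both sides by an explicit *tie index* (Theorem 4.1). This is our main result. It separates the non-differentiable laws into those that admit locally uniform root-$N$ inference and those that do not (Corollary 5.1). No margin condition is used.

- Third, for finite state spaces we construct one estimator that attains the upper bound at every law and is efficient wherever an EIF exists (Theorem 4.3).

The logarithm in the index comes from the approximation and prior-matching method for $L_1$ norms (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Jiao, Han and Weissman (2018) used that method to obtain instance-dependent rates for the $L_1$ distance between distributions. Those functionals are sums of separate coordinates. In an MDP, the location of the kink at one state depends on all other states through the Bellman equation, and both of our bounds must handle this dependence.

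Section 2 sets up the problem. Sections 3, 4 and 5 treat differentiability, estimation and inference, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Data and Parameter of Interest

The spaces $\mathcal S$ and $\mathcal A$ are standard Borel. We observe $N$ i.i.d. episodes with law $P$. Each has $L$ transitions $O_t=(S_t,A_t,R_t,S_{t+1})$, $0\le t<L$, so $L=T+1$ in Wei's notation. We have $S_0\sim\mu$ and, given the past,
$$A_t\sim b(\cdot\mid S_t),\qquad (R_t,S_{t+1})\sim g(\cdot\mid S_t,A_t).$$
Rewards are bounded by a fixed constant, and $0\le\gamma<1$. Let $r$ and $p$ be the mean reward and transition kernel of $g$.

A stationary policy $\pi$ has state kernel $K_\pi$, discounted value functions $V^\pi$ and $Q^\pi$, and value $\eta(\pi)=\mu V^\pi$. Put $K=K_b$. For a class $\Pi$ of such policies, the parameter is
$$\eta^*=\Psi^*(P)=\sup_{\pi\in\Pi}\eta(\pi).$$
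We use the unnormalized occupancy measures
$$d^\pi=\sum_{t\ge0}\gamma^t\mu K_\pi^t,\qquad \nu^\pi=d^\pi\otimes\pi,\qquad \bar\nu=\sum_{t<L}\operatorname{law}(S_t,A_t).$$

**Assumption 1 (Coverage).** The ratios $w^\pi=d\nu^\pi/d\bar\nu$ exist and are bounded uniformly over $\pi\in\Pi$.

Let $\varepsilon^\pi(O_t)=R_t+\gamma V^\pi(S_{t+1})-Q^\pi(S_t,A_t)$. The centered doubly robust score (Kallus and Uehara, 2022; Wei, 2025) is
$$D^\pi=V^\pi(S_0)-\eta(\pi)+\sum_{t<L}w^\pi(S_t,A_t)\,\varepsilon^\pi(O_t).$$

### 2.2 Models and Local Risk

In the model $\mathcal M_{\rm ep}$, the components $(\mu,b,g)$ vary freely. The model $\mathcal M_{\rm st}$ imposes $\mu K=\mu$. The symbol $\bullet$ stands for either model. Whenever $\bullet={\rm st}$, we assume the following at the true law.

**Assumption 2 (Stationarity).** We have $\mu K=\mu$, and $K(s,\cdot)$ has a $\mu$-density that is bounded uniformly over $\mu$-almost all $s$.

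Wei's finite-state conditions imply Assumptions 1 and 2.

A *path* is a family $(\mu_z,b_z,g_z)$ in the model, passing through the truth at $z=0$, whose episode laws $P_z$ are differentiable in quadratic mean with some score $\ell$. Estimators may be randomized. The local risk of a sequence $\hat\eta=(\hat\eta_N)$ is
$$\mathcal R_\bullet(\hat\eta;P)=\sup_{\text{paths}}\ \sup_{M<\infty}\ \limsup_{N\to\infty}\ \mathrm E_{P_{1/\sqrt N}}\Big[M\wedge N\{\hat\eta_N-\Psi^*(P_{1/\sqrt N})\}^2\Big].$$
The *local asymptotic minimax risk* is $\mathcal R_\bullet(P)=\inf_{\hat\eta}\mathcal R_\bullet(\hat\eta;P)$.

Unmarked norms and inner products of episode functions are those of $L_2(P)$. Call
$$\ell=u(S_0)+\sum_{t<L}h(O_t),\qquad \mu u=0,\quad \mathrm E\{h(O_t)\mid S_t\}=0,\tag{1}$$
a *bounded score* if $u$ and $h$ are bounded. Let $\mathcal T_{\rm ep}$ be the closure of the bounded scores. Under Assumption 2, define $\Gamma:L_2(\mu)\to\mathcal T_{\rm ep}$ by
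$$\Gamma v=(v-Kv)(S_0)-\frac1L\sum_{t<L}\{v(S_{t+1})-Kv(S_t)\}.$$
Let $\mathcal T_{\rm st}$ be the orthogonal complement of its range in $\mathcal T_{\rm ep}$. Write $D^\pi_\bullet$ for the projection of $D^\pi$ on $\mathcal T_\bullet$, so that $D^\pi_{\rm ep}=D^\pi$.

## 3 Pathwise Differentiability in the Episode Experiments

A general class may contain no optimal policy, so we use nearly optimal ones:
$$\mathcal D_\bullet=\bigcap_{\delta>0}\overline{\operatorname{conv}}\{D^\pi_\bullet:\pi\in\Pi,\ \eta(\pi)>\eta^*-\delta\}.$$

**Theorem 3.1 (Envelope characterization).** *Under Assumption 1, $\mathcal D_\bullet$ is nonempty and weakly compact. Along every path in $\mathcal M_\bullet$,*
$$\lim_{z\downarrow0}\frac{\Psi^*(P_z)-\eta^*}{z}=\dot\Psi(\ell):=\max_{D\in\mathcal D_\bullet}\langle D,\ell\rangle .$$
*The optimal value is pathwise differentiable at $P$ if and only if $\mathcal D_\bullet$ is a singleton. Its element is then the EIF.*

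For finite spaces and closed $\Pi$, continuity in $\pi$ makes $\mathcal D_\bullet$ the closed convex hull of the optimal gradients. This gives Wei's criterion.

Let $K^*$ be the adjoint of $K$ in $L_2(\mu)$, and put $h^\leftarrow(s)=\mathrm E\{h(O_0)\mid S_1=s\}$. A superscript $+$ denotes the Moore–Penrose inverse.

**Theorem 3.2 (Sharp bound under stationarity).** *Under Assumptions 1 and 2, put*
$$\mathsf M=(I-K^*)(I-K)+L^{-1}(I-K^*K),\qquad q^\pi=(I-K^*)V^\pi-(w^\pi\varepsilon^\pi)^\leftarrow .$$
*Then $\mathsf M^+$ is bounded. The EIF of $\eta(\pi)$ in $\mathcal M_{\rm st}$ is $D^\pi_{\rm st}=D^\pi-\Gamma\mathsf M^+q^\pi$, and the efficiency bound is*
$$\|D^\pi\|^2-\langle q^\pi,\mathsf M^+q^\pi\rangle_{L_2(\mu)}.\tag{2}$$
*The same holds for $\Psi^*$ whenever $\mathcal D_{\rm st}=\{D^\pi_{\rm st}\}$. If only constants satisfy $Kv=v$, then (2) is $O(1/L)$ as $L\to\infty$ with $(\mu,b,g)$ fixed.*

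Wei's bound is $\|D^\pi\|^2$, which is at least $\operatorname{var}V^\pi(S_0)$ for every $L$. Stationarity removes this floor because every observed state carries information about $\mu$. For $L=1$, the restriction is the equal-marginals model of Peng and Schick (2005), and our projection extends theirs.

## 4 Estimation under Non-Uniqueness

### 4.1 The Tie Index and the Minimax Risk

**Assumption 3 (Dominated transitions).** The set $\mathcal A$ is finite, $\Pi$ contains all stationary policies, and $\inf_{s,a}b(a\mid s)>0$. For some $\kappa<\infty$, we have $p(\cdot\mid s,a)\le\kappa\mu$ for all $(s,a)$.

This gives $\mu\le d^\pi\le\kappa\mu/(1-\gamma)$, and hence Assumption 1. It holds in every finite MDP with $\mu>0$ and $b>0$.

Let $V^*$ and $Q^*$ be the optimal value functions. Put $\mathcal A^*(s)=\arg\max_aQ^*(s,a)$ and $\mathcal S_{\rm tie}=\{s:|\mathcal A^*(s)|\ge2\}$. Let $\Pi^*$ be the set of policies supported on $\mathcal A^*$. They share the residual $\varepsilon=R+\gamma V^*(S')-Q^*(S,A)$.

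Let $n(s,a)=b(a\mid s)\sum_{t<L}\frac{d(\mu K^t)}{d\mu}(s)$ be the density of $\bar\nu$, and define
$$\varsigma^2(s,a)=\frac{\mathrm E(\varepsilon^2\mid s,a)}{n(s,a)},\qquad \varsigma(s)=\max_{a\in\mathcal A^*(s)}\varsigma(s,a),\qquad \mathfrak m(B)=\int_{B\cap\mathcal S_{\rm tie}}\varsigma^2(s)\,\mu(ds).$$
If $\mathfrak m$ is purely atomic, list its atoms $s_1,s_2,\dots$ with masses $m_1\ge m_2\ge\cdots$. The *tie index* is
$$J=\sum_{j\ge1}\sqrt{\frac{m_j}{\log(ej)}}.$$
If $\mathfrak m$ has a nonzero non-atomic part, set $J=\infty$. We also use the finite quantities
$$\sigma_\bullet=\sup_{\pi\in\Pi^*}\|D^\pi_\bullet\|,\qquad \bar\sigma^2=\int\varsigma^2(s)\,\mu(ds),\qquad \Lambda_{\rm ep}=1,\qquad \Lambda_{\rm st}^2=1+\frac{\|(I-K)^+\|_{\rm op}^2}{L}.$$

**Theorem 4.1 (Local minimax risk).** *Suppose Assumption 3 holds.*

*(a) The set $\mathcal D_\bullet$ is the closed convex hull of $\{D^\pi_\bullet:\pi\in\Pi^*\}$. An EIF exists if $\mu(\mathcal S_{\rm tie})=0$, and none exists if $J>0$. At a stationary law, it exists in one model if and only if it exists in the other. When it exists, $\mathcal R_\bullet(P)=\sigma_\bullet^2$.*

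*(b) There are constants $c,C>0$, depending only on $(\gamma,\kappa,|\mathcal A|)$, such that*
$$\max\{\sigma_\bullet,\ cJ/\Lambda_\bullet\}\ \le\ \mathcal R_\bullet(P)^{1/2}\ \le\ \sigma_\bullet+C(\bar\sigma+J).\tag{3}$$
*Moreover $\bar\sigma\le\sigma_{\rm ep}$, so*
$$\mathcal R_{\rm ep}(P)^{1/2}\asymp\sigma_{\rm ep}+J .$$
*In both models, $\mathcal R_\bullet(P)<\infty$ if and only if $J<\infty$.*

The constants do not depend on $L$, on the reward bound or on $\inf b$. They depend on the state space only through $\kappa$.

When $\varsigma>0$ on $\mathcal S_{\rm tie}$, there are exactly three cases.

| Tie index | EIF | Local minimax risk |
|---|---|---|
| $J=0$ | exists | $\sigma_\bullet^2$ |
| $0<J<\infty$ | does not exist | finite |
| $J=\infty$ | does not exist | infinite |

**Example 4.2.** Take two actions with $b=1/2$. Let the reward be Bernoulli$(1/2)$ and the next state be an independent draw from $\mu$, whatever the state and action. Then $\kappa=1$ and $\mathfrak m=\mu/(2L)$.

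If $\mu$ is non-atomic, the risk is infinite. If $\mathcal S=\mathbb N$ and $\mu_j\propto j^{-2}\{\log(ej)\}^{-\lambda}$ with $\lambda\ge0$, the risk is finite exactly when $\lambda>1$.

By comparison, the deterministic policies form a Donsker class exactly when $\sum_j\sqrt{\mu_j}<\infty$, by the Borisov–Durst theorem (Dudley, 1999). That requires $\lambda>2$. A Donsker condition is therefore not necessary for finite local risk.

### 4.2 A Data-Driven Estimator

The infimum defining $\mathcal R_\bullet(P)$ allows an estimator tuned to $P$. For $\mathcal S=\{1,\dots,|\mathcal S|\}$, no such tuning is needed. Hats denote plug-in estimates based on the initial states and the pooled transitions. If a required denominator vanishes, report zero.

- **Selection.** Let $\hat{\mathcal A}^*(s)=\{a:\hat V^*(s)-\hat Q^*(s,a)\le N^{-1/4}\}$, and let $\hat\pi$ choose its first action. Declare a tied state an atom if $\hat\varsigma^2(s)>N^{-1/4}$. Order the atoms by decreasing $\hat{\mathfrak m}\{s\}+sN^{-1/4}$.

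- **Evaluation.** Put $\hat\eta^0_{\rm ep}=\hat\mu\hat V^{\hat\pi}$ and
$$\hat\eta^0_{\rm st}=\hat\eta^0_{\rm ep}-\hat\mu(I-\hat K)\hat v,\qquad \hat v=(\hat{\mathsf M}+N^{-1/4}I)^{-1}\hat q^{\hat\pi}.$$
Estimate $\max_\pi\|D^\pi-D^{\hat\pi}\|^2$ by plug-in, over deterministic $\pi$ supported on $\hat{\mathcal A}^*$. If the estimate is at most $N^{-1/4}$, report $\hat\eta_N=\hat\eta^0_\bullet$.

- **Correction.** Otherwise report
$$\hat\eta_N=\hat\eta^0_\bullet+N^{-1/2}\,\widehat{\operatorname{Corr}}\big(\sqrt N(\hat Q^{\hat\pi}-\hat V^{\hat\pi})\big).$$

Here $\widehat{\operatorname{Corr}}$ is the plug-in version of the following randomized value iteration. Its input is an array $x$ on the cells with $a\in\mathcal A^*(s)$.

Let $k\ge2$ be the least integer with $\gamma^{k-1}(k+2)|\mathcal S|^{1/2}\le1$. Independently for each cell, draw a centered Gaussian vector $(Z_0,\dots,Z_k)$ with covariance
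$$\{(i+2)^2\varsigma^2(s)\mathbf 1(i=i')-\varsigma^2(s,a)\}/\mu(s).$$
This matrix is positive semidefinite because $\sum_{i\ge0}(i+2)^{-2}<1$. Solve $W_k=\max_{\mathcal A^*}(x+Z_k+\gamma pW_k)$. For $i=k-1,\dots,0$, set
$$W_i(s)=F_{i,s}\big((x+Z_i+\gamma pW_{i+1})(s,\cdot)\big),$$
and return $\operatorname{Corr}(x)=\mu W_0$.

If $s$ is not an atom of $\mathfrak m$, then $F_{i,s}$ is the maximum. At the atom $s_j$ it is $\zeta F_j(\cdot/\zeta)$, where $\zeta=(i+2)\varsigma(s_j)/\sqrt{\mu(s_j)}$ and $F_j$ is the debiased maximum of Lemma D.1.

**Theorem 4.3 (Attainment).** *Let $\mathcal S$ be finite. At every $P\in\mathcal M_\bullet$ with $\mu>0$ that satisfies Assumption 3,*
$$\mathcal R_\bullet(\hat\eta;P)^{1/2}\le\sigma_\bullet+C(\bar\sigma+J),$$
*where $C$ depends only on $(\gamma,\kappa,|\mathcal A|)$. If an EIF exists at $P$, then $\hat\eta_N$ is regular and efficient in $\mathcal M_\bullet$. In particular, it attains (2) in the stationary model.*

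## 5 Inference

Call a sequence of intervals $I_N$ *root-$N$ at $P$* if, for some $M<\infty$, its length is at most $M/\sqrt N$ with $P$-probability tending to one. Its *local coverage* is
$$\inf_{\text{paths}}\ \liminf_{N\to\infty}\ P_{1/\sqrt N}\{\Psi^*(P_{1/\sqrt N})\in I_N\}.$$

**Corollary 5.1.** *Suppose Assumption 3 holds, in either model. If $J<\infty$, root-$N$ intervals exist with local coverage at least any prescribed level below one. If $J=\infty$, every sequence of root-$N$ intervals has local coverage zero.*

The second statement applies to any Wald interval whose standard error, multiplied by $\sqrt N$, converges to a finite constant. Such an interval may be valid at $P$ itself. On a continuum of noisy ties, no fixed inflation of its width gives it positive local coverage. The case $\gamma=0$, $L=1$ covers single treatment decisions.

## 6 Final Remarks

Theorem 4.1 gives the order of the risk at non-differentiable laws, but not its exact constant. In the stationary model, the two bounds also differ by the factor $\Lambda_{\rm st}$ and the term $\bar\sigma$.

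On infinite state spaces, the upper bound and the intervals of Corollary 5.1 are local statements, attained by procedures tuned to $P$. Data-driven attainment there would need conditions on nuisance estimation, which we have not studied. We also do not know the order of the risk when only Assumption 1 holds.

## Appendix A. Technical Proofs for Section 3

We use two standard facts. Differentiability in quadratic mean implies
$$\sup_{|F|\le1}\big|(\mathrm E_z-\mathrm E)F-z\langle F,\ell\rangle\big|=o(|z|).\tag{4}$$
For probability laws $\alpha,\alpha'$ and kernels $k,k'$, the triangle inequality gives
$$\int\operatorname{TV}(k,k')\,d\alpha\le2\operatorname{TV}(\alpha\otimes k,\alpha'\otimes k').\tag{5}$$

### A.1 Tangent spaces

**Lemma A.1.** *The bounded scores in $\mathcal T_\bullet$ are dense in $\mathcal T_\bullet$, and each is the score of a path in $\mathcal M_\bullet$. Under Assumption 2, the following also hold.*

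*(i) For $\ell$ as in (1), $\Gamma^*\ell=(I-K^*)u-h^\leftarrow$. Also $\Gamma^*\Gamma=\mathsf M$, and $I-K$, $\mathsf M$ and $\Gamma$ have closed ranges.*

*(ii) If $Kv=v$, then $v(S_{t+1})=v(S_t)$ almost surely and $\Gamma v=0$.*

*(iii) The score of every path in $\mathcal M_{\rm st}$ is orthogonal to the range of $\Gamma$.*

*Proof.* In $\mathcal M_{\rm ep}$, multiply $\mu$ by $1+zu$ and $b\otimes g$ by $1+zh$. Density holds by definition.

Now suppose Assumption 2 holds. The terms of (1) are orthogonal, so $\|\ell\|^2=\mu u^2+L\,\mathrm Eh^2$ and
$$\langle\ell,\Gamma v\rangle=\mu\{u(v-Kv)\}-\mathrm E\{h(O_0)v(S_1)\}.$$
This gives the formulas for $\Gamma^*$ and $\Gamma^*\Gamma$.

The operators $K$ and $K^*$ have bounded integral kernels. They are therefore compact and map $L_2(\mu)$ into $L_\infty(\mu)$. Since
$$\mathsf M=(1+L^{-1})I-K-K^*+(1-L^{-1})K^*K,\tag{6}$$
the Fredholm alternative gives closed ranges for $I-K$ and $\mathsf M$, and hence for $\Gamma$. This proves (i). Part (ii) follows from $\mathrm E\{v(S_1)-v(S_0)\}^2=2\mu\{v(v-Kv)\}$.

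The projection of a bounded score $\ell$ on $\mathcal T_{\rm st}$ is $\ell-\Gamma v$, where $\mathsf Mv=\Gamma^*\ell$. By (6), $v$ is bounded. The projection is thus a bounded score, which proves density.

For a bounded score in $\mathcal T_{\rm st}$, set
$$\mu_z=(1+zu)\mu,\qquad b_z\otimes g_z=\Big\{1+\frac{zh}{1+zu(s)}\Big\}\,b\otimes g .$$
This path has score $\ell$. Under $P_z$, the state $S_1$ has $\mu$-density $1+z(K^*u+h^\leftarrow)$. This equals $1+zu$ because $\Gamma^*\ell=0$. The path therefore lies in $\mathcal M_{\rm st}$.

For (iii), take $v$ bounded and define $\Gamma_zv$ with $K_z$ in place of $K$. This function has mean zero under any law for which all the $S_t$ have the same distribution. So it has mean zero under both $P_z$ and $P$, and (4) gives $\langle\Gamma_zv,\ell\rangle\to0$. By (5) and boundedness, $\Gamma_zv\to\Gamma v$ in $L_2(P)$. Hence $\langle\Gamma v,\ell\rangle=0$, and bounded functions are dense in $L_2(\mu)$. ∎

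### A.2 Proof of Theorem 3.1

*Step 1: an expansion uniform in the policy.* A subscript $z$ denotes a quantity computed from $(\mu_z,g_z)$. The functions
$$F_z^\pi=V_z^\pi(S_0)+\sum_{t<L}w^\pi(S_t,A_t)\,\varepsilon^\pi_z(O_t)$$
are uniformly bounded, and $\mathrm E_zF_z^\pi=\eta_z(\pi)$. The flow equation $d^\pi=\mu+\gamma d^\pi K_\pi$ gives
$$\mathrm EF_z^\pi=\mu V_z^\pi+\nu^\pi(r+\gamma pV^\pi_z-Q^\pi_z)=\eta(\pi).$$
By (4), $\eta_z(\pi)-\eta(\pi)=z\langle F_z^\pi,\ell\rangle+o(|z|)$ uniformly in $\pi$.

The flow equation also gives $\mathrm E|F^\pi_z-F^\pi_0|\le2\nu^\pi|Q^\pi_z-Q^\pi|$. Put $e_z(s,a)=\operatorname{TV}\{g_z(\cdot\mid s,a),g(\cdot\mid s,a)\}$. Subtracting the Bellman equations gives
$$|Q^\pi_z-Q^\pi|\le Ce_z+\gamma p\pi|Q^\pi_z-Q^\pi|.$$
Iterating, we obtain for every $t_0$
$$\nu^\pi|Q^\pi_z-Q^\pi|\le C\sum_{t\ge0}(t+1)\gamma^t(\mu K_\pi^t\otimes\pi)e_z\le C(t_0+1)\,\nu^\pi e_z+C\sum_{t>t_0}(t+1)\gamma^t .$$
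By (5), $\nu^\pi e_z\le2L\|w^\pi\|_\infty\operatorname{TV}(P_z,P)$. Hence $F_z^\pi\to F_0^\pi$ in $L_1(P)$ uniformly in $\pi$, and by boundedness also in $L_2(P)$. Using Lemma A.1(iii) in the stationary case,
$$\sup_{\pi\in\Pi}\big|\eta_z(\pi)-\eta(\pi)-z\langle D^\pi_\bullet,\ell\rangle\big|=o(|z|).$$

*Step 2: the supremum.* This is the usual argument for supremum functionals (Cárcamo, Cuevas and Rodríguez, 2020). Let $\beta_\delta=\sup\{\langle D^\pi_\bullet,\ell\rangle:\eta(\pi)>\eta^*-\delta\}$, and let $\beta$ be its limit as $\delta\downarrow0$. For $z>0$ and any $\delta>0$,
$$\beta_{z^2}-z\le\sup_\pi\Big\{\frac{\eta(\pi)-\eta^*}z+\langle D^\pi_\bullet,\ell\rangle\Big\}\le\max\{\beta_\delta,\ C-\delta/z\}.$$
The right derivative is therefore $\beta$. The sets defining $\mathcal D_\bullet$ are nested and weakly compact, and each meets $\{D:\langle D,\ell\rangle\ge\beta\}$. Their intersection meets it too, so $\beta=\dot\Psi(\ell)$.

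*Step 3: the criterion.* If $\mathcal D_\bullet=\{D\}$, the derivative is $\langle D,\ell\rangle$ along every path. By Lemma A.1, $D$ is a limit of scores, so it is the canonical gradient. If $\mathcal D_\bullet$ has two elements, some bounded score $\ell\in\mathcal T_\bullet$ separates them. Along its path, the right derivative $\dot\Psi(\ell)$ exceeds the left derivative $-\dot\Psi(-\ell)$. ∎

### A.3 Proof of Theorem 3.2

Apply Theorem 3.1 to the class $\{\pi\}$, or to $\Pi$ for the statement about $\Psi^*$. By Lemma A.1(i), the projection on the range of $\Gamma$ is $\Gamma\mathsf M^+\Gamma^*$, and $\Gamma^*D^\pi=q^\pi$. This gives the EIF and (2).

If only constants are invariant, the Fredholm alternative gives a solution of $(I-K)v=V^\pi-\eta(\pi)$. Then
$$\|D^\pi_{\rm st}\|^2\le\|D^\pi-\Gamma v\|^2=\frac1L\,\mathrm E\big\{Lw^\pi\varepsilon^\pi(O_0)+v(S_1)-Kv(S_0)\big\}^2 .$$
Under stationarity, $Lw^\pi$ does not depend on $L$. ∎

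## Appendix B. Technical Proofs for Section 4

From Section B.2 on, $c$ and $C$ depend only on $(\gamma,\kappa,|\mathcal A|)$, and $\|\cdot\|_2$ denotes a root mean square.

### B.1 The derivative as a control problem

Suppose $\eta(\pi_i)\to\eta^*$. The performance difference identity gives
$$\eta^*-\eta(\pi_i)=\nu^{\pi_i}(V^*-Q^*)\ge(\mu\otimes\pi_i)(V^*-Q^*).$$
At each state, the finitely many suboptimal actions have positive gaps. So the mass that $\pi_i$ places outside $\mathcal A^*(s)$ tends to zero in $L_1(\mu)$. Move this mass to an optimal action to obtain $\pi_i'\in\Pi^*$.

The resolvent identity and $d^{\pi_i}\le\kappa\mu/(1-\gamma)$ give
$$\operatorname{TV}(\nu^{\pi_i},\nu^{\pi_i'})\le(1-\gamma)^{-1}\int\operatorname{TV}(\pi_i,\pi_i')\,d\,d^{\pi_i}\to0 .$$
Also $\mu|V^*-V^{\pi_i}|\to0$ and $\mathrm E(|\varepsilon^{\pi_i}-\varepsilon|\mid s,a)\le2\kappa\mu|V^*-V^{\pi_i}|$. Thus $D^{\pi_i}-D^{\pi_i'}\to0$ in $L_1(P)$, and by boundedness in $L_2(P)$.

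It follows that $\mathcal D_\bullet$ and $\overline{\operatorname{conv}}\{D^\pi_\bullet:\pi\in\Pi^*\}$ have the same support function. The two sets are therefore equal.

For a square-integrable $\phi$ on $\mathcal S\times\mathcal A$, put
$$G(\phi)=\sum_{t<L}(\phi/n)(S_t,A_t)\,\varepsilon(O_t).$$
Martingale orthogonality shows that $G(\phi)$ is orthogonal to functions of $S_0$, and that
$$\langle G(\phi),G(\phi')\rangle=\int\sum_a(\phi\phi'\varsigma^2)(s,a)\,\mu(ds).$$
Define the square-integrable function $\theta_\ell$ by $\langle G(\phi),\ell\rangle=\int\sum_a\phi\,\theta_\ell\,d\mu$ for all $\phi$. It vanishes almost everywhere on $\{\varsigma(s,a)=0\}$.

For $\pi\in\Pi^*$, we have $D^\pi=V^*(S_0)-\eta^*+G(\phi^\pi)$, where $\phi^\pi$ is the density of $\nu^\pi$. Fix any $\pi_0\in\Pi^*$. For every $\ell\in\mathcal T_\bullet$, and for every score of a path in $\mathcal M_\bullet$,
$$\dot\Psi(\ell)=\langle D^{\pi_0}_\bullet,\ell\rangle+\Phi(\theta_\ell)-\nu^{\pi_0}\theta_\ell,\qquad \Phi(\theta):=\sup_{\pi\in\Pi^*}\nu^\pi\theta.\tag{7}$$

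We record three consequences.

- If $\mu(\mathcal S_{\rm tie})=0$, all $\pi\in\Pi^*$ have the same occupancy, so an EIF exists.
- Suppose $D^\pi_{\rm st}=D^{\pi'}_{\rm st}$ for $\pi,\pi'\in\Pi^*$. Then $G(\phi^\pi-\phi^{\pi'})=\Gamma v$ for some $v$. Conditioning on $S_0$ gives $Kv=v$, so $D^\pi=D^{\pi'}$ by Lemma A.1(ii). The two models thus have the same criterion.
- Let $a^\circ(s)$ be the first optimal action attaining $\varsigma(s)$. The policy $\pi^\circ$ that plays it has $\phi^{\pi^\circ}(s,a^\circ(s))\ge1$. Hence $\bar\sigma\le\sigma_{\rm ep}$.

The functional $\Phi$ solves a Bellman equation. Let $\mathcal F$ be the set of probability densities with respect to $\mu$ that are bounded by $\kappa$. It contains $1$ and the density $p_{s,a}$ of $p(\cdot\mid s,a)$. For $f\in\mathcal F$ and an integrable $U$ on $\mathcal S\times\mathcal A$, define
$$H_\theta(f,U)=\int f(s)\max_{a\in\mathcal A^*(s)}(\theta+U)(s,a)\,\mu(ds),\qquad |U|_\kappa=\sup_{f\in\mathcal F}\int f\max_a|U|\,d\mu .$$
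Then
$$|H_\theta(f,U)-H_\theta(f,U')|\le|U-U'|_\kappa\le\|U-U'\|_\infty.\tag{8}$$
For a random function $\xi$, Minkowski's inequality gives
$$\big\||\xi|_\kappa\big\|_2\le\kappa|\mathcal A|\sup_{s,a}\|\xi(s,a)\|_2.\tag{9}$$

By (8), the equation $U(s,a)=\gamma H_\theta(p_{s,a},U)$ has a unique bounded solution $U_\theta$. Put $W=\max_{\mathcal A^*}(\theta+U_\theta)$. For $\pi\in\Pi^*$ we have $\pi\theta\le W-\gamma K_\pi W$, with equality for a maximizing policy. Integrating against $d^\pi$ gives
$$\Phi(\theta)=H_\theta(1,U_\theta).$$

### B.2 The Gaussian experiment

Under $\mathbb P_\ell$, let $X$ be the Gaussian process on the mean-zero subspace $L_2^0(P)$ with mean $\langle\cdot,\ell\rangle$ and covariance $\langle\cdot,\cdot\rangle$. A *rule* $\delta$ is a randomized function of $X$ with values in $[-\infty,\infty]$. The next lemma is a form of Le Cam's representation theorem. We include its proof because the parameter is infinite-dimensional.

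**Lemma B.1.** *(i) Every estimator sequence has a subsequence and a rule $\delta$ with the following property. Along each path, $\sqrt N\{\hat\eta_N-\Psi^*(P_{1/\sqrt N})\}$ converges in law to $\delta-\dot\Psi(\ell)$ under $\mathbb P_\ell$.*

*(ii) Every sequence of rules has a subsequence that converges in law to one rule under all $\mathbb P_\ell$.*

*(iii) We have $\mathcal R_\bullet(P)=\inf_\delta\sup_{\ell\in\mathcal T_\bullet}\mathbb E_\ell\{\delta-\dot\Psi(\ell)\}^2$.*

*Proof.* Identify $X$ and the empirical process $X_N$ with their coordinates in an orthonormal basis of $L_2^0(P)$. Under $P$, the pair $(\sqrt N(\hat\eta_N-\eta^*),X_N)$ is tight in $[-\infty,\infty]\times\mathbb R^\infty$. By disintegration, any subsequential limit has the form $(\delta,X)$.

Along a path, the log likelihood ratio is $X_N(\ell)-\|\ell\|^2/2+o_P(1)$ (van der Vaart, 1998, Lemma 25.14). It converges jointly with the pair, by $L_2$ approximation of $\ell$. Le Cam's third lemma and Theorem 3.1 give (i). The same argument with $X_N=X$ gives (ii).

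The map $\ell\mapsto\mathbb P_\ell$ is continuous in total variation, and $\dot\Psi$ is Lipschitz. Truncated risks are therefore continuous in $\ell$. Together with (i) and the density in Lemma A.1, this gives "$\ge$" in (iii).

For the converse, take a rule with finite risk. We may assume it uses $X$ only on $\mathcal T_\bullet$, since the other coordinates can be simulated. Approximate it in $\mathbb P_0$-probability by bounded continuous functions $\delta_i$ of finitely many coordinates and the auxiliary randomness. If $i(N)\to\infty$ slowly enough, $(\delta_{i(N)}(X_N),X_N)$ converges in law to $(\delta,X)$.

The estimator $\eta^*+N^{-1/2}\delta_{i(N)}(X_N)$ then has the limit in (i) along the full sequence. That limit depends on $\ell$ only through its projection on $\mathcal T_\bullet$. This gives "$\le$". ∎

If $\mathcal D_\bullet=\{D\}$, the rule $X(D)$ has risk $\sigma_\bullet^2$.

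In general, take a nonzero $D\in\mathcal D_\bullet$ and put $\ell_0=D/\|D\|$. For $t\ge0$, we have $\dot\Psi(t\ell_0)=t\dot\Psi(\ell_0)$ with $\dot\Psi(\ell_0)\ge\|D\|$. The minimax risk for a nonnegative mean of a unit-variance normal is one. Hence
$$\mathcal R_\bullet(P)\ge\sigma_\bullet^2.\tag{10}$$

### B.3 The lower bound

Write $\Lambda=\Lambda_\bullet$. Let $B_1,\dots,B_k$ be disjoint subsets of $\mathcal S_{\rm tie}$ with positive measure, on which $\varsigma(s)$ is bounded away from zero. Put
$$B=\bigcup_jB_j,\qquad \alpha_j=\mathfrak m(B_j)^{1/2},\qquad J_B=\sum_j\frac{\alpha_j}{\sqrt{\log(ej)}}.$$

The supremum of $J_B$ over such families is at least $J$. In the atomic case, take singletons. Otherwise, split an atomless set of positive $\mathfrak m$-measure into $k$ parts of equal measure. This gives $J_B\ge\{k\,\mathfrak m(B)/\log(ek)\}^{1/2}\to\infty$.

**Lemma B.2.** *For each $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon>0$, depending only on $(\epsilon,\gamma,\kappa,|\mathcal A|)$, with the following property. For every rule $\delta$, some $\ell\in\mathcal T_\bullet$ satisfies*
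$$\mathbb P_\ell\big\{|\delta-\dot\Psi(\ell)|<c_\epsilon J_B/\Lambda-C_\epsilon\sigma_\bullet\big\}\le\epsilon .$$

*Proof. Step 1: the perturbations.* Consider functions $\phi$ supported on the cells $(s,a^\circ(s))$ with $s\in B$. In $\mathcal M_{\rm ep}$, put $\ell(\phi)=G(\phi)$. In $\mathcal M_{\rm st}$, put
$$\ell(\phi)=G(\phi)+u(S_0),\qquad u=(I-K^*)^+h^\leftarrow,\qquad h=\phi\varepsilon/n .$$
By Lemma A.1(ii), $h^\leftarrow$ is orthogonal to $\ker(I-K)$. Hence $(I-K^*)u=h^\leftarrow$. Also $\mu u=0$, because constants lie in $\ker(I-K^*)$. Thus $\ell(\phi)\in\mathcal T_{\rm st}$. Since $\|G(\phi)\|^2=L\,\mathrm Eh^2$ under stationarity, both models satisfy
$$\|\ell(\phi)\|\le\Lambda\|G(\phi)\|,\qquad \theta_{\ell(\phi)}=\phi\varsigma^2 .$$

Choose $\pi_0\in\Pi^*$ that never plays $a^\circ$ on $B$. Then (7) becomes
$$\dot\Psi(\ell(\phi))=\langle D_\bullet^{\pi_0},\ell(\phi)\rangle+\Phi(\phi\varsigma^2).\tag{11}$$

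Let $\phi_j=\alpha_j^{-1}\mathbf 1\{s\in B_j,\ a=a^\circ(s)\}$. The $G(\phi_j)$ are orthonormal. For $\phi=\sum_j\alpha_j\phi_j$,
$$\langle D^{\pi^\circ}_\bullet-D^{\pi_0}_\bullet,\ell(\phi)\rangle=\nu^{\pi^\circ}(\phi\varsigma^2)\ge\sum_j\alpha_j^2 .$$
The Cauchy–Schwarz inequality therefore gives
$$\Big(\sum_j\alpha_j^2\Big)^{1/2}\le\Lambda\|D^{\pi^\circ}_\bullet-D^{\pi_0}_\bullet\|\le2\Lambda\sigma_\bullet.\tag{12}$$

*Step 2: priors centered at the kinks.* Take the densities $\rho_0,\rho_1$ and the numbers $\beta_0<\beta_1$ of Lemma D.2. For $t\in[0,1]$, let $Y_1,\dots,Y_k$ be i.i.d. with density $(1-t)\rho_0+t\rho_1$. Put $\lambda_j^2=A\log(ej)$, where $A\ge1$ is chosen in Step 5. Define
$$\psi(s)=\frac{\varsigma^2(s)}{\Lambda\lambda_j\alpha_j}\quad\text{on }B_j,\qquad \psi=0\quad\text{off }B.$$
Then $\int_{B_j}\psi\,d\mu=\alpha_j/(\Lambda\lambda_j)$.

Let $\mathcal A^\circ(s)$ be $\mathcal A^*(s)\setminus\{a^\circ(s)\}$ on $B$, and $\mathcal A^*(s)$ elsewhere. Let $U^\circ$ be the bounded solution of the contraction equation
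$$U^\circ=\gamma p\Big\{\max_{\mathcal A^\circ}U^\circ+\beta_0\psi\Big\}.$$
For $s\in B_j$, set
$$\theta_Y(s,a^\circ(s))=\max_{a\in\mathcal A^\circ(s)}U^\circ(s,a)-U^\circ(s,a^\circ(s))+\psi(s)Y_j ,$$
and set $\theta_Y=0$ at all other cells. Then $\theta_Y=\phi_Y\varsigma^2$, where
$$\phi_Y=\phi^\circ+\sum_j\frac{Y_j}{\Lambda\lambda_j}\phi_j$$
and $\phi^\circ$ is bounded and nonrandom. *Prior $t$* is the law of $\ell(\phi_Y)$.

*Step 3: separation.* Let $\bar H_t$ be the expectation of $H_{\theta_Y}$ under prior $t$. It is monotone in $U$ and satisfies (8). It is affine in $t$, because each state involves at most one $Y_j$. Let $\bar U_t$ solve $U(s,a)=\gamma\bar H_t(p_{s,a},U)$, and put $\bar\Phi_t=\bar H_t(1,\bar U_t)$. By contraction, $\bar\Phi_t$ is continuous in $t$.

On $B_j$, the centering gives
$$\max_{\mathcal A^*}(\theta_Y+U^\circ)=\max_{\mathcal A^\circ}U^\circ+\psi\,(Y_j)_+ .$$
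Hence $\bar U_0=U^\circ$ and
$$\bar H_1(f,U^\circ)=\bar H_0(f,U^\circ)+(\beta_1-\beta_0)\,\mu(f\psi).$$
Iterating the monotone contraction for $t=1$ from $U^\circ$ shows that $\bar U_1\ge U^\circ$. Therefore
$$\bar\Phi_1-\bar\Phi_0\ge(\beta_1-\beta_0)\,\mu\psi=\frac{(\beta_1-\beta_0)J_B}{\Lambda\sqrt A}=:\Delta .$$

*Step 4: concentration.* Put $\xi(f)=H_{\theta_Y}(f,\bar U_t)-\bar H_t(f,\bar U_t)$. This is a sum of independent centered terms. The $j$th is Lipschitz in $Y_j$ with constant $\kappa\alpha_j/(\Lambda\lambda_j)$. By (12), $\|\xi(f)\|_2\le C\sigma_\bullet$ for all $f\in\mathcal F$. By (8),
$$|U_{\theta_Y}-\bar U_t|(s,a)\le\gamma|U_{\theta_Y}-\bar U_t|_\kappa+\gamma|\xi(p_{s,a})| .$$
Take $|\cdot|_\kappa$ of both sides, rearrange and apply (9). Since $|\Phi(\theta_Y)-\bar\Phi_t|\le|U_{\theta_Y}-\bar U_t|_\kappa+|\xi(1)|$, we obtain
$$\|\Phi(\theta_Y)-\bar\Phi_t\|_2\le C\sigma_\bullet.\tag{13}$$

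*Step 5: the priors are nearly indistinguishable.* Put $y_j=Y_j/(\Lambda\lambda_j)$. The Gram matrix $\Sigma$ of the $\ell(\phi_j)$ satisfies $\Sigma\preceq\Lambda^2I$. A sufficient statistic for $y$ has law $\mathcal N(\Sigma y,\Sigma)$. It can be generated from an observation with law $\mathcal N(y,\Lambda^{-2}I)$, by multiplying by $\Sigma$ and adding $\mathcal N(0,\Sigma-\Lambda^{-2}\Sigma^2)$ noise.

Thus $X$ is a randomization of the variables $Y_j+\lambda_jZ_j$, with $Z_j$ independent standard normals. By Lemma D.2, the marginal laws of $X$ under priors $t$ and $0$ differ in total variation by at most an absolute constant times $\sum_{j\ge1}(ej)^{-A/4}$. Choose $A=A(\epsilon)$ to make this at most $\epsilon/3$.

*Step 6: conclusion.* Let $i_0=\lceil3/\epsilon\rceil$. By Step 3, there are $t_1,\dots,t_{i_0}$ with $\bar\Phi_{t_i}=\bar\Phi_0+i\Delta/i_0$. Put $\delta'=\delta-X(D_\bullet^{\pi_0})$.

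The events $\{|\delta'-\bar\Phi_{t_i}|<\Delta/(2i_0)\}$ are disjoint. One of them has probability at most $\epsilon/3$ under prior $0$, and so at most $2\epsilon/3$ under the corresponding prior $t_i$.

Under that prior, (11) and (13) show that $\delta-\dot\Psi(\ell)$ equals $\delta'-\bar\Phi_{t_i}$ plus a term with root mean square at most $C\sigma_\bullet$. By Chebyshev's inequality, this term exceeds $C_\epsilon\sigma_\bullet$ in absolute value with probability at most $\epsilon/3$. The claimed inequality, with $c_\epsilon J_B/\Lambda=\Delta/(2i_0)$, therefore holds on average over the prior. So it holds for some $\ell$. ∎

If $J>0$, then (12) shows that $\mathcal D_\bullet$ is not a singleton. This completes the proof of Theorem 4.1(a).

Taking $\epsilon=1/2$ and using Lemma B.1(iii) gives $\{2\mathcal R_\bullet(P)\}^{1/2}\ge cJ_B/\Lambda-C\sigma_\bullet$. Use (10) to absorb the last term, and take the supremum over families. This proves the lower bound in (3).

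### B.4 The upper bound

Assume $J<\infty$. Write $\theta=\theta_\ell$, $\mu_j=\mu\{s_j\}$ and $\zeta_j=\varsigma(s_j)/\sqrt{\mu_j}$, so that $\mu_j\zeta_j=\sqrt{m_j}$.

*Step 1: one Bellman step.* For $a\in\mathcal A^*(s_j)$, the variables $X(G(\mathbf 1_{(s_j,a)}))/\mu_j$ are independent normals. They have means $\theta(s_j,a)$ and variances at most $\zeta_j^2$. Add independent noise to make each variance exactly $\zeta_j^2$, and collect the results for $s_j$ in a vector $X_j$.

For fixed $f\in\mathcal F$ and integrable $U$, define
$$\begin{aligned}\hat H(f,U)={}&X\big(G(f\,\mathbf 1\{\mathcal A^*(s)=\{a\}\})\big)+\int_{\mathcal S\setminus\{s_1,s_2,\dots\}}f\max_{\mathcal A^*}U\,d\mu\\&+\sum_jf(s_j)\,\mu_j\zeta_j\,F_j\Big(\frac{X_j+U(s_j,\cdot)}{\zeta_j}\Big).\end{aligned}$$

Outside the atoms, almost every state either has one optimal action or has $\theta=0$ on $\mathcal A^*(s)$. The first line is therefore unbiased for the corresponding part of $H_\theta(f,U)$. Its standard deviation is at most $\kappa\bar\sigma$.

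The terms of the second line are independent. By Lemma D.1, the $j$th has bias at most $C\sqrt{m_j/\log(ej)}$ and variance at most $Cm_j\sqrt j$. Because the masses decrease, $J\ge j\sqrt{m_j/\log(ej)}$. Hence
$$\sum_jm_j\sqrt j\le J^2\sum_jj^{-3/2}\log(ej)\le CJ^2 .$$
The series thus converges almost surely and in mean square. Uniformly in $\theta$, $f$ and $U$,
$$\|\hat H(f,U)-H_\theta(f,U)\|_2\le C(\bar\sigma+J).\tag{14}$$
We evaluate $X$ through its series in a fixed orthonormal basis. This makes $\hat H(p_{s,a},U)$ jointly measurable in $(s,a)$ and the data.

*Step 2: iteration.* As in phased value iteration (Kearns and Singh, 1999), each step uses independent data. Add to $X$ centered Gaussian processes, independent of $X$, with cross-covariances
$$\{(i+2)^2\mathbf 1(i=i')-1\}\langle\cdot,\cdot\rangle,\qquad 0\le i,i'\le k.$$
This produces independent copies $X^{(0)},\dots,X^{(k)}$ with the mean of $X$. The noise of copy $i$ is multiplied by $i+2$. Let $\hat H_i$ be the estimator of Step 1 built from copy $i$, with $\zeta_j$ scaled accordingly. It satisfies (14) with an extra factor $i+2$.

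Start from a function $\hat U_k$ that depends at most on $X^{(k)}$. Define
$$\hat U_i(s,a)=\gamma\hat H_i(p_{s,a},\hat U_{i+1})\quad(1\le i<k),\qquad \hat\Phi_k=\hat H_0(1,\hat U_1).$$
By (8),
$$|\hat U_i-U_\theta|(s,a)\le\gamma|\hat U_{i+1}-U_\theta|_\kappa+\gamma\big|(\hat H_i-H_\theta)(p_{s,a},\hat U_{i+1})\big| .$$
Put $e_i=\big\||\hat U_i-U_\theta|_\kappa\big\|_2$. Apply (14) conditionally on $\hat U_{i+1}$, and then (9). This gives $e_i\le\gamma e_{i+1}+C(i+2)(\bar\sigma+J)$. Summing the recursion,
$$\|\hat\Phi_k-\Phi(\theta)\|_2\le C(\bar\sigma+J)+\gamma^{k-1}e_k .$$

*Step 3: the rule.* Fix a deterministic $\pi_0\in\Pi^*$ and put
$$\delta_k=X(D^{\pi_0}_\bullet)+\hat\Phi_k-X(G(\phi^{\pi_0})).$$
Since $\|G(\phi^{\pi_0})\|\le\kappa\bar\sigma/(1-\gamma)$, formula (7) gives
$$\|\delta_k-\dot\Psi(\ell)\|_2\le\sigma_\bullet+C(\bar\sigma+J)+\gamma^{k-1}e_k.\tag{15}$$
Take $\hat U_k=0$, so that $e_k\le\|U_\theta\|_\infty$. For each $\ell$, the last term of (15) vanishes as $k\to\infty$. Lemma B.1(ii) and Fatou's lemma give one rule whose root mean square error is at most $\sigma_\bullet+C(\bar\sigma+J)$ at every $\ell\in\mathcal T_\bullet$. Lemma B.1(iii) completes the proof of Theorem 4.1. ∎

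### B.5 Proof of Theorem 4.3

By contiguity, every statement below that holds in $P$-probability also holds along every path.

*Step 1: selection.* All the quantities that are thresholded or ranked are estimated with error $O_P(N^{-1/2})$. Hence, with probability tending to one:

- $\hat{\mathcal A}^*=\mathcal A^*$, and $\hat\pi$ is a fixed $\pi_0\in\Pi^*$;
- the atoms are identified correctly and listed in a fixed nonincreasing order;
- the correction is omitted exactly when an EIF exists.

The last point uses Theorem 4.1(a) and the fact that deterministic policies attain $\Phi$. We work on this event.

*Step 2: evaluation.* On optimal cells, define
$$x_N=\sqrt N(\hat r+\gamma\hat pV^*-V^*),\qquad W^{(N)}=\sqrt N(\hat V^{\pi_0}-V^*)=(I-\gamma\hat K_{\pi_0})^{-1}\pi_0x_N .$$
The entry $x_N(s,a)$ is $\sqrt N$ times the cell average of $\varepsilon$. Hence
$$x_N(s,a)=\frac{X_N(G(\mathbf 1_{(s,a)}))}{\mu(s)}+o_P(1),\qquad \hat\mu W^{(N)}=X_N(G(\phi^{\pi_0}))+o_P(1).$$
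It follows that $\sqrt N(\hat\eta^0_{\rm ep}-\eta^*)=X_N(D^{\pi_0})+o_P(1)$.

In the stationary model, for each fixed $v$,
$$\sqrt N\hat\mu(I-\hat K)v=\sqrt N\hat\mu(I-K)v-\sqrt N\hat\mu(\hat K-K)v=X_N(\Gamma v)+o_P(1).$$
Put $\lambda=N^{-1/4}$, $q=q^{\pi_0}$ and $v_\lambda=(\mathsf M+\lambda I)^{-1}q$. Since $q$ lies in the range of $\mathsf M$, we have $v_\lambda\to\mathsf M^+q$. Since $\mathsf M$ is positive semidefinite and the plug-in errors are $O_P(\lambda^2)$,
$$\hat v-v_\lambda=(\hat{\mathsf M}+\lambda I)^{-1}\{\hat q-q-(\hat{\mathsf M}-\mathsf M)v_\lambda\}=O_P(\lambda).$$
So in both models $\hat\eta^0_\bullet$ is asymptotically linear with influence function $D_\bullet^{\pi_0}$. This proves regularity and efficiency when an EIF exists.

*Step 3: correction.* Each $F_{i,s}$ commutes with adding a constant to all coordinates. Replacing the input $x$ by $x+\gamma pW-W$ therefore replaces every $W_i$ by $W_i-W$, by downward induction from $i=k$. On optimal cells,
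$$\sqrt N(\hat Q^{\pi_0}-\hat V^{\pi_0})=x_N+\gamma\hat pW^{(N)}-W^{(N)}.$$
Consequently
$$\sqrt N(\hat\eta_N-\eta^*)=X_N(D^{\pi_0}_\bullet)+\widehat{\operatorname{Corr}}(x_N)-X_N(G(\phi^{\pi_0}))+o_P(1).$$

Generate the $Z_i$ from standard normals through the square root of their covariance. The correction is then continuous in its input and in the estimated parameters. Along each path, the last display therefore converges in law to the rule $\delta_k$ of Section B.4, started from $\hat U_k=U_{\tilde\theta}$. Here $\tilde\theta(s,a)$ is normal with mean $\theta(s,a)$ and standard deviation $(k+2)\varsigma(s)/\sqrt{\mu(s)}$, and is independent of the other copies.

By contraction and the Cauchy–Schwarz inequality,
$$e_k\le C(k+2)\sum_s\sqrt{\mu(s)}\,\varsigma(s)\le C(k+2)|\mathcal S|^{1/2}\bar\sigma .$$
The choice of $k$ gives $\gamma^{k-1}e_k\le C\bar\sigma$, and (15) finishes the proof. ∎

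## Appendix C. Technical Proof for Section 5

*Proof of Corollary 5.1.* If $J<\infty$, take an estimator with finite local risk. By Markov's inequality for the truncated loss, the interval $\hat\eta_N\pm\sqrt{M/N}$ has local coverage at least $1-\mathcal R_\bullet(\hat\eta;P)/M$.

Now suppose $J=\infty$, and that $I_N$ has length at most $M/\sqrt N$ with probability tending to one. By contiguity, this also holds along every path. Apply Lemma B.1(i) to the midpoints to obtain a rule $\delta$.

Fix $\epsilon>0$. Since $J_B$ can be made arbitrarily large, Lemma B.2 gives an $\ell$ with $\mathbb P_\ell\{|\delta-\dot\Psi(\ell)|<M+1\}\le\epsilon$. A bounded score $\ell'\in\mathcal T_\bullet$ close enough to $\ell$ satisfies $\mathbb P_{\ell'}\{|\delta-\dot\Psi(\ell')|\le M\}\le2\epsilon$. By the portmanteau theorem, the lower limit of the coverage along its path is at most $2\epsilon$. ∎

## Appendix D. Auxiliary Lemmata

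These lemmas are Fourier versions of the approximation and prior-matching constructions of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

**Lemma D.1 (Debiased maximum).** *For $d,j\ge1$, there is a Lipschitz function $F_j:\mathbb R^d\to\mathbb R$ with $F_j(x+t\mathbf 1)=F_j(x)+t$ for all $t\in\mathbb R$. For $Z\sim\mathcal N(0,I_d)$ and every $x$, it satisfies*
$$\big|\mathrm EF_j(x+Z)-\max_ax_a\big|\le\frac{C_d}{\sqrt{\log(ej)}},\qquad \operatorname{var}F_j(x+Z)\le C_d\sqrt j .$$

*Proof.* Fix a smooth, real, even function $\chi$ supported in the unit ball, with $\chi(0)=1$. Let $\check\chi$ be its inverse Fourier transform. Put $\lambda^2=\log(ej)/4$, and let $\Upsilon$ be the Schwartz function with Fourier transform $\chi(\omega/\lambda)e^{|\omega|^2/2}$. Define $F_j=\max*\Upsilon$. This function is Lipschitz, and it is translation equivariant because $\int\Upsilon=1$.

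Gaussian smoothing cancels the exponential factor, so
$$\mathrm EF_j(x+Z)=\int\max_a(x_a-y_a/\lambda)\,\check\chi(y)\,dy .$$
The bias is therefore at most $\lambda^{-1}\int|y||\check\chi(y)|\,dy$.

By the Cauchy–Schwarz inequality, Plancherel's identity and $\lambda\ge1/2$,
$$\|F_j-\max\|_\infty\le\int|y||\Upsilon(y)|\,dy\le C_d\big\|\chi(\cdot/\lambda)e^{|\cdot|^2/2}\big\|_{H^{d+1}}\le C_de^{\lambda^2}=C_d(ej)^{1/4}.$$
Since $|\max(x+Z)-\max x|\le|Z|$, the variance bound follows. ∎

**Lemma D.2 (Matching priors).** *There are probability densities $\rho_0,\rho_1$ on $\mathbb R$ with finite variances such that the numbers $\beta_i=\int y_+\rho_i(y)\,dy$ satisfy $\beta_0<\beta_1$, and*
$$\big\|(\rho_1-\rho_0)*\mathcal N(0,\lambda^2)\big\|_{L_1}\le Ce^{-\lambda^2/4}\qquad\text{for all }\lambda\ge1,$$
*with an absolute constant $C$.*

*Proof.* Take a nonzero, smooth, even function $\chi\ge0$ supported in $[-1/2,1/2]$. Let $\rho_0$ be the probability density proportional to $\check\chi^2$. Its characteristic function $\tilde\rho_0$ is proportional to $\chi*\chi$, so it is nonnegative and supported in $[-1,1]$.

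Put $\rho_1(y)=\rho_0(y)(1-\cos2y)$. This is a probability density because $\tilde\rho_0(2)=0$. The difference
$$\tilde\rho_0(\omega)-\tilde\rho_1(\omega)=\tfrac12\{\tilde\rho_0(\omega-2)+\tilde\rho_0(\omega+2)\}$$
is smooth, nonnegative, nonzero and supported in $1\le|\omega|\le3$.

Both densities are even, and $|y|=\pi^{-1}\int(1-\cos\omega y)\,\omega^{-2}\,d\omega$. Hence
$$\beta_1-\beta_0=\frac1{2\pi}\int\frac{\tilde\rho_0(\omega)-\tilde\rho_1(\omega)}{\omega^2}\,d\omega>0 .$$

Finally, the $L_1$ norm of a function is at most a constant times the $H^1$ norm of its Fourier transform. The transform here is $(\tilde\rho_1-\tilde\rho_0)(\omega)e^{-\lambda^2\omega^2/2}$. Its $H^1$ norm is at most $C(1+\lambda^2)e^{-\lambda^2/2}\le Ce^{-\lambda^2/4}$. ∎
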